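# Optimal Moment Bounds and Last-Iterate Residual Rates for the Randomized Sampling Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sampling Kaczmarz (RSK) method solves a consistent system of $m$ equations by projecting onto the equation with the largest residual among $k$ sampled ones. Let $\lambda$ be the smallest positive eigenvalue of $A^*A$ divided by the largest squared row norm. The mean squared error is known to contract by the factor $1-\lambda/m$. We prove that this factor governs all moments of the squared error up to an explicit order $p_*\ge\max\{k,(k-1)/\lambda\}$, and that no larger order depending only on $k$ and $\lambda$ is valid. We then prove two bounds on the expected squared residual of the last iterate that hold for every $k$ and do not involve $\lambda$. For equal row norms they are of order $t^{-1/2}$ in any dimension and $C^r/t$ in rank $r$; in general they depend on the ratio of the row norms. For equal row norms and $k=\lfloor\log_2m\rfloor$, the first bound is exact in high rank and the exponential dependence on $r$ is necessary.

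## 1. Introduction

We consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m,\tag{1}$$
whose rows $A^{(i)}$ are nonzero. A Kaczmarz step chooses a row $j$ and sets
$$x_{t+1}=x_t+\frac{b^{(j)}-A^{(j)}x_t}{\|A^{(j)}\|^2}\,(A^{(j)})^*.\tag{2}$$
Strohmer and Vershynin [1] proved linear convergence in mean square for the randomized Kaczmarz (RK) method, in which $j$ is drawn at random. Sun, Gu, and Tang [2] studied the RSK method, which takes the largest residual in a sample of $k$ rows, and recommended $k\approx\log_2m$. With
$$L=\max_i\|A^{(i)}\|^2,\qquad \lambda=\lambda_{\min}(A^*A)/L,$$
where $\lambda_{\min}$ is the smallest positive eigenvalue, their main theorem gives the mean-square contraction factor $1-\lambda/m^2$.

RSK is the sampling Kaczmarz–Motzkin method of De Loera, Haddock, and Needell [3], applied to equations. Their argument gives the better factor $1-\lambda/m$. Haddock and Ma [4] refined it using the dynamic range of the current residual, but their factor returns to $1-\lambda/m$ when the residual is flat. These mean-square estimates guarantee relative squared error $\varepsilon$ with probability $1-\delta$ after $(m/\lambda)\log(1/(\varepsilon\delta))$ steps, whatever $k$ is. Moment and concentration bounds for RK and related iterations are developed in [5].

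A second line of work removes $\lambda$ by measuring the residual. Dereziński and Dong [6] proved the optimal last-iterate rate $O(1/t)$ for RK, and Schliserman and Koren [7] obtained it up to logarithms for smooth losses. These results do not cover $k\ge2$, where the update is nonlinear and the sampled loss is nonsmooth. For fully greedy block projections, Tsipory et al. [8] proved the rate $O(t^{-1/3})$. For $k=m$ and unit rows, RSK is a deterministic subgradient method with Polyak steps, whose exact last-iterate rate is due to Zamani and Glineur [9]. The effect of dimension on the subgradient method with constant steps is studied in [10].

We improve the main theorem of [2], and the worst-case bounds of [3, 4], in two ways. First, the factor $1-\lambda/m$ holds for much higher moments, whose optimal order we determine. This reduces the iteration count to
$$\frac m\lambda\log\frac1\varepsilon+\frac{m}{\max\{k\lambda,\,k-1\}}\log\frac1\delta.\tag{3}$$
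For $k\ge2$, the cost of confidence thus falls in proportion to $k$ and stays bounded as $\lambda\to0$. Second, we prove last-iterate residual bounds that are free of $\lambda$, for every sample size.

Section 2 recalls the algorithm and fixes notation. Section 3 proves the convergence theorems, Section 4 gives worst-case examples, and Section 5 concludes.

## 2. The RSK Algorithm

Throughout, $x_*=A^\dagger b$, $H=R(A^*)$, $x_0\in H$, and $e_t=x_t-x_*$. Hence $e_t\in H$ for all $t$. We write $\mathbb E_t$ for expectation conditional on the first $t$ steps.

**Algorithm 1 (RSK).** Fix $1\le k\le m$. For $t=0,1,\dots$:

1. Draw a uniformly random $k$-element subset $V$ of $\{1,\dots,m\}$, independently of the past.
2. Choose $j\in V$ maximizing $|b^{(j)}-A^{(j)}x_t|$.
3. Apply (2).

The upper bounds allow any tie-breaking rule. In the examples, ties go to the smallest index.

Put
$$r=\operatorname{rank}A,\qquad \omega=\frac{\max_i\|A^{(i)}\|}{\min_i\|A^{(i)}\|},\qquad \mathcal R_t=\frac{\mathbb E\|b-Ax_t\|^2}{mL\|e_0\|^2}\quad(e_0\ne0).$$
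For real systems and $k=1$, Theorem 3.1 of [6] gives $\mathcal R_t\le3/(t+1)$.

Scaling $(A,b)$ does not change the iterates, so all proofs assume $L=1$. For $y\in H$ define
$$M_V(y)=\max_{i\in V}|A^{(i)}y|,\qquad F(y)=\mathbb E_V\,M_V(y)^2 .$$
Each $M_V$ is a seminorm, and $\sqrt F$ is a norm on $H$ satisfying
$$\|Ay\|^2/m\le F(y)\le\|y\|^2.\tag{4}$$

**Lemma 1.** *Let $y\in H$ be determined by the first $t$ steps. Put $R=M_V(e_t)$, $Y=M_V(y)$, and $\theta=\|A^{(j)}\|^{-2}\in[1,\omega^2]$. Then*
$$\|e_{t+1}-y\|^2\le\|e_t-y\|^2+\theta(2RY-R^2),\tag{5}$$
$$\mathbb E_t\|e_{t+1}-y\|^2\le\|e_t-y\|^2+\omega^2F(y),\tag{6}$$
$$\mathbb E_t\|e_{t+1}-y\|^2\le\|e_t-y\|^2-\tfrac13F(e_t-y)+3\omega^2F(y).\tag{7}$$

*Proof.* The vector $g=e_t-e_{t+1}=\theta(A^{(j)}e_t)(A^{(j)})^*$ satisfies $\|g\|^2=\langle g,e_t\rangle=\theta R^2$ and $|\langle g,y\rangle|\le\theta RY$. Expanding $\|e_t-y-g\|^2$ gives (5). Inequality (6) follows from $2RY-R^2\le Y^2$. For (7), use
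$$2RY-R^2=3Y^2-\tfrac13(R+Y)^2-\tfrac23(R-2Y)^2$$
and $M_V(e_t-y)\le R+Y$. ∎

## 3. Convergence Analysis of the RSK Algorithm

### 3.1. Moments of the Error

For $p\ge1$ let
$$\psi(p)=\lfloor\lambda\rfloor+1-(1-\lambda+\lfloor\lambda\rfloor)^p,\qquad p_*=\max\{p\ge1:\ k\psi(p)\ge p\lambda\}.$$
The function $\psi$ is continuous and nondecreasing, with $\psi(1)=\lambda$ and $\psi\le\lceil\lambda\rceil\le m$. Hence $p_*$ is well defined.

**Theorem 1.** *For every consistent system (1) and every $k$,*
$$\max\{k,(k-1)/\lambda\}\le p_*\le k\lceil\lambda\rceil/\lambda.\tag{8}$$
*For $0<p\le p_*$ and $t\ge0$, the RSK iterates satisfy*
$$\mathbb E_t\|e_{t+1}\|^{2p}\le\Big(1-\frac\lambda m\Big)^{p}\|e_t\|^{2p},\qquad \mathbb E\|e_t\|^{2p}\le\Big(1-\frac\lambda m\Big)^{pt}\|e_0\|^{2p}.\tag{9}$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|e_t\|^2\le\delta^{-1/p_*}\Big(1-\frac\lambda m\Big)^t\|e_0\|^2\quad\text{for all }t\ge0.\tag{10}$$
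*The same statements hold with $\lambda$ replaced by any positive lower bound for it.*

*Proof.* Since $\lambda\le\psi\le\lceil\lambda\rceil$, we have $k\le p_*\le k\lceil\lambda\rceil/\lambda$. If $\lambda<1$ and $k\ge2$, then at $p=(k-1)/\lambda$,
$$k\psi(p)\ge k(1-e^{-(k-1)})\ge k-1=p\lambda .$$
This proves (8).

By Jensen's inequality, it suffices to prove (9) for $p=p_*$. Suppose $e_t\neq0$ and put $u_i=|A^{(i)}e_t|^2/\|e_t\|^2$. Then $0\le u_i\le1$, and $\sum_iu_i\ge\lambda$ because $e_t\in H$. Taking $y=0$ in (5) gives
$$\frac{\|e_{t+1}\|^{2p}}{\|e_t\|^{2p}}\le\min_{i\in V}(1-u_i)^p\le\prod_{i\in V}(1-u_i)^p.\tag{11}$$
By Maclaurin's inequality, the average of the products over all $k$-subsets of $m$ nonnegative numbers is at most the $k$th power of their mean. Therefore
$$\frac{\mathbb E_t\|e_{t+1}\|^{2p}}{\|e_t\|^{2p}}\le\Big(1-\frac{G(u)}m\Big)^k,\qquad G(u)=\sum_{i=1}^m\big(1-(1-u_i)^p\big).$$

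The function $G$ is concave and nondecreasing in each coordinate. Its minimum under our constraints is therefore attained at a vertex of $\{u\in[0,1]^m:\sum u_i=\lambda\}$. Such a vertex has $\lfloor\lambda\rfloor$ entries equal to one and at most one further nonzero entry, equal to $\lambda-\lfloor\lambda\rfloor$. Thus $G(u)\ge\psi(p)$. Since $\psi(p)/\lambda\ge1$, Bernoulli's inequality yields
$$\Big(1-\frac{\psi(p)}m\Big)^k\le\Big(1-\frac\lambda m\Big)^{k\psi(p)/\lambda}\le\Big(1-\frac\lambda m\Big)^p.$$
This is the first inequality in (9), and the second follows by induction.

If $\lambda=m$, then $e_1=0$ almost surely. Otherwise $(1-\lambda/m)^{-p_*t}\|e_t\|^{2p_*}$ is a nonnegative supermartingale, and Ville's maximal inequality gives (10). ∎

*Remark 1.* The case $p=1$ contains the main theorem of [2] and recovers the factor of [3]. The count (3) follows from (8) and (10). For $k=\lfloor\log_2m\rfloor$ and $\delta=1/m$, the prefactor in (10) is at most $4$, whereas the mean-square bound gives $m$.

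*Remark 2.* A similar statement holds when nonflat residuals improve the rate, as in [4]. Let $\mu_k=\min\{F(e):e\in H,\ \|e\|=1\}\ge\lambda/m$. With probability at least $1-\delta$,
$$\|e_t\|^2\le\exp\Big(-\mu_k\Big[\frac t2-\frac mk\log\frac1\delta\Big]\Big)\|e_0\|^2\quad\text{for all }t.$$
Indeed, $X=\max_{i\in V}u_i$ satisfies $0\le X\le B:=(m/k)\mathbb E_tX$, since the largest $u_i$ is sampled with probability $k/m$. For $p=k/(m\mu_k)$ we have $pB\ge1$, so convexity gives
$$\mathbb E_te^{-pX}\le1-\tfrac km(1-e^{-pB})\le e^{-k/(2m)}.$$
Now apply the first inequality of (11) and Ville's inequality.

### 3.2. A Dimension-Free Bound on the Residual

Define
$$\alpha=\frac{2\omega}{(1+\omega)^2},\qquad \Omega_t=\frac1{2t+1}\prod_{j=1}^t\Big(\frac{4j^2}{4j^2-1}\Big)^{2j}.$$
The logarithm of the $j$th factor is $1/(2j)+O(j^{-3})$, so $\Omega_t=\Theta(t^{-1/2})$.

**Theorem 2.** *For every consistent system (1), every $k$, and $t\ge1$,*
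$$\mathcal R_t\le2(t+2)^{-\alpha}.$$
*If all rows have the same norm, then $\mathcal R_t\le\Omega_t$.*

For $k=m$ and real unit rows, the second bound follows from [9], where $\sqrt{\Omega_t}$ is the exact deterministic constant. Our proof uses a moving comparison point, an idea of Zamani and Glineur [9, 11] that was adapted to smooth stochastic problems in [12].

*Proof.* For $\tau>0$ put
$$K_\tau(e)=\min_{y\in H}\{\|e-y\|^2+\tau F(y)\},\qquad K_\infty(e)=\|e\|^2.$$
Clearly $K_\tau\le K_\infty$. From $\sqrt{F(e)}\le\|e-y\|+\sqrt{F(y)}$ and the Cauchy–Schwarz inequality,
$$F(e)\le(1+1/\tau)K_\tau(e).\tag{12}$$

*One step.* Suppose that $0<\tau<\tau'<\infty$, $0\le\eta\le1$, and
$$(\tau'-\tau)(\theta+\tau'\eta^2)\ge(\theta+\tau'\eta)^2\quad\text{for all }\theta\in[1,\omega^2].\tag{13}$$
We claim that at every step $l$,
$$\mathbb E_lK_\tau(e_{l+1})\le(1-\eta)^2K_{\tau'}(e_l).\tag{14}$$
Let $y$ attain $K_{\tau'}(e_l)$, and put $\tilde y=(1-\eta)y+\eta e_l$. With $R=M_V(e_l)$ and $Y=M_V(y)$, we have $M_V(\tilde y)\le U:=(1-\eta)Y+\eta R$. By (5),
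$$\|e_{l+1}-\tilde y\|^2+\tau M_V(\tilde y)^2\le(1-\eta)^2\|e_l-y\|^2+\theta(2RU-R^2)+\tau U^2.\tag{15}$$
Condition (13) makes the quadratic form
$$(\tau'-\tau)U^2-2(\theta+\tau'\eta)RU+(\theta+\tau'\eta^2)R^2$$
nonnegative. Equivalently, the last two terms of (15) sum to at most $\tau'(U-\eta R)^2=(1-\eta)^2\tau'Y^2$. Since $\tilde y$ does not depend on $V$, averaging over $V$ proves (14).

*General row norms.* Let $\tau_i=(1+\omega)^2(i+1)$. The choice $(\tau,\tau',\eta)=(\tau_{i-1},\tau_i,\omega/\tau_i)$ satisfies (13), because
$$(1+\omega)^2\theta-(\theta+\omega)^2=(\theta-1)(\omega^2-\theta)\ge0.$$
Apply (14) with $i=t,\dots,1$, and then (12) and (4). As $\tau_0\ge4$ and $\alpha\le1/2$,
$$\mathcal R_t\le\frac54\prod_{i=1}^t\Big(1-\frac{\alpha}{2(i+1)}\Big)^2\le\frac54\Big(\frac2{t+2}\Big)^\alpha\le2(t+2)^{-\alpha}.$$

*Equal row norms.* Now $\theta=1$. Define
$$a_i=\prod_{j=i}^t\frac{4j^2}{4j^2-1},\qquad c_i=a_i-1,\qquad q_i=\frac{2i}{2i+1}a_{i+1},$$
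with $a_{t+1}=1$. For $1\le i\le t$ we also have $q_i=\frac{2i-1}{2i}a_i$. It follows that $0=q_0<q_1<\dots<q_t<1$ and
$$q_i^2=\tfrac{2i-1}{2i+1}a_ia_{i+1}=a_i(2q_i-a_{i+1}),\qquad a_i^2=q_i(2a_i-q_{i-1}).\tag{16}$$

For $i=t,\dots,1$ take $\tau=1/c_i$, $\tau'=1/c_{i+1}$, and $\eta=1-q_i$. The first identity in (16) reads
$$c_{i+1}+\eta^2=c_i(1-2\eta-c_{i+1}).$$
For $i<t$ it gives $(1-c_{i+1}/c_i)(c_{i+1}+\eta^2)=(c_{i+1}+\eta)^2$, which is (13) with equality. For $i=t$ we have $\tau'=\infty$ and use (15) with $y=0$. Its last two terms sum to $(2\eta-1+\eta^2/c_t)R^2=0$, so (14) holds again. Consequently,
$$\mathcal R_t\le a_1\prod_{i=1}^tq_i^2=\frac1{2t+1}\prod_{i=1}^ta_i^2=\Omega_t.\qquad∎$$

### 3.3. The Rate $1/t$ in Fixed Rank

**Theorem 3.** *For every consistent system (1) of rank $r$, every $k$, and $t\ge0$,*
$$\mathcal R_t\le\frac{2\,(55\,\omega^4)^{r+1}}{t+1}.$$

The idea is that the norm $\sqrt F$ has only $r$ characteristic time scales, and passing from one to the next costs a factor independent of their ratio.

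*Proof.* In analogy with the Courant–Fischer formula, put $\nu_0=0$ and
$$\nu_j=\min_{Z\subseteq H,\ \dim Z=j}\ \ \max_{z\in Z,\ \|z\|=1}F(z),\qquad1\le j\le r.$$
Then $0<\nu_1\le\dots\le\nu_r\le1$. Let $Z_j$ attain the minimum, with $Z_0=\{0\}$, and let $Z_j^\perp$ be its orthogonal complement in $H$.

Suppose $j<r$ and $w\in Z_j^\perp$ is a unit vector. For $z\in Z_j$ and any scalar $\beta$,
$$F(z+\beta w)\le\big(\sqrt{\nu_j}\,\|z\|+|\beta|\sqrt{F(w)}\big)^2\le(\nu_j+F(w))\|z+\beta w\|^2.$$
The definition of $\nu_{j+1}$ therefore gives
$$F(w)\ge\nu_{j+1}-\nu_j.\tag{17}$$

Let $N_\tau=K_\tau/\tau$. Put $\tau_0=t+1$, $\tau_j=\min\{t+1,1/\nu_j\}$ for $1\le j\le r$, and $\tau_{r+1}=1$. The times $t_j=t+1-\lfloor\tau_j\rfloor$ are nondecreasing, with $t_0=0$ and $t_{r+1}=t$. We claim that
$$\mathbb EN_{\tau_{j+1}}(e_{t_{j+1}})\le55\,\omega^4\,\mathbb EN_{\tau_j}(e_{t_j}),\qquad0\le j\le r.\tag{18}$$
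The theorem follows from (18), since $N_{\tau_0}(e_0)\le\|e_0\|^2/(t+1)$ and $F\le2N_1$ by (12).

To prove (18), condition on the first $t_j$ steps and restart the time index at zero. Write $\tau=\tau_j$, $\sigma=\tau_{j+1}$, and $s=t_{j+1}-t_j\le\tau$. Let $y$ attain $N:=N_\tau(e_0)$. Then $F(y)\le N$, and (6) gives
$$\mathbb E\|e_l-y\|^2\le\|e_0-y\|^2+\omega^2\tau F(y)\le\omega^2\tau N,\qquad 0\le l\le s.\tag{19}$$
If $\tau\le4\sigma$, using $y$ in the definition of $N_\sigma(e_s)$ gives $\mathbb EN_\sigma(e_s)\le5\omega^2N$.

Suppose now that $\tau>4\sigma$. Then $s\ge\tau-1-\sigma\ge\tau/2$. Moreover,
$$F(z)\le\frac{\|z\|^2}\tau\quad(z\in Z_j),\qquad F(w)\ge\frac{3\|w\|^2}{4\sigma}\quad(w\in Z_j^\perp).\tag{20}$$
The first inequality holds because $\nu_j\le1/\tau$. The second is trivial for $j=r$. For $j<r$ it follows from (17), since $\sigma<t+1$ forces $\nu_{j+1}=1/\sigma$.

Decompose $e_l-y=z_l+w_l$ with $z_l\in Z_j$ and $w_l\in Z_j^\perp$, and put $y_l=y+z_l$. By (19) and (20),
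$$\mathbb EF(y_l)\le2F(y)+2\,\mathbb EF(z_l)\le4\omega^2N.$$
We have $e_l-y_l=w_l$, and $w_{l+1}$ is the orthogonal projection of $e_{l+1}-y_l$ onto $Z_j^\perp$. Applying (7) with $y_l$, and then (20), we obtain
$$\mathbb E\|w_{l+1}\|^2\le\Big(1-\frac1{4\sigma}\Big)\mathbb E\|w_l\|^2+12\omega^4N.$$
Since $\|w_0\|^2\le\tau N$ and $xe^{-x/8}<3$ for $x\ge0$,
$$\frac{\mathbb E\|w_s\|^2}{\sigma}\le\frac\tau\sigma e^{-\tau/(8\sigma)}N+48\omega^4N\le51\omega^4N.$$
Using $y_s$ in the definition of $N_\sigma(e_s)$ gives $\mathbb EN_\sigma(e_s)\le55\omega^4N$. ∎

*Remark 3.* The three theorems combine. Restarting at time $s$ and using (9) with $p=1$ gives
$$\mathcal R_{s+t}\le\Big(1-\frac\lambda m\Big)^s\min\Big\{\frac2{(t+2)^\alpha},\ \frac{2(55\omega^4)^{r+1}}{t+1}\Big\}.$$

## 4. Worst-Case Examples

All examples are real and have $b=0$, so that $x_t=e_t$.

### 4.1. Optimality of Theorem 1

**Example 1 (the order $p_*$).** Fix $k$, $\lambda>0$, and $p>p_*$. Put $N=\lfloor\lambda\rfloor$. Since $k\psi(p)<p\lambda$, there is $v\in(\lambda-N,1)$ with
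$$k\big(N+1-(1-v)^p\big)<p\lambda.$$
In $\mathbb R^2$, take $N$ copies of $(1,0)$, one row $(\sqrt v,\sqrt{1-v})$, and $m-N-1$ copies of $(0,1)$. As $m\to\infty$, $\lambda_{\min}(A^*A)\to N+v>\lambda$. From $e_0=(1,0)^T$,
$$\mathbb E\|e_1\|^{2p}=1-\frac km\big(N+1-(1-v)^p\big)+O(m^{-2}).$$
This exceeds $(1-\lambda/m)^p$ for large $m$. Hence $p_*$ is the largest order for which (9) holds on all systems with $\lambda_{\min}(A^*A)\ge\lambda L$.

**Example 2 (the iteration count).** Let $m$ be even, $\lceil\lambda\rceil\le m/4$, $2\le k\le m/2$, and $\varepsilon,\delta\in(0,1)$.

First take $m/2$ copies each of two unit vectors in $\mathbb R^2$ with inner product $1-2\lambda/m$. Then $\lambda_{\min}(A^*A)=\lambda$. If $e_0$ is orthogonal to one of them, every step multiplies the norm of the error by $1$ or by $1-2\lambda/m$. Thus $\|e_t\|^2\ge e^{-8\lambda t/m}\|e_0\|^2$ on every trajectory.

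Next take $\lceil\lambda\rceil$ copies of a unit vector $e_0$, and let all other rows equal a unit vector orthogonal to it. Then $\lambda_{\min}(A^*A)\ge\lambda$, and
$$\Pr(e_t=e_0)\ge(1-2\lceil\lambda\rceil/m)^{kt}\ge e^{-4k\lceil\lambda\rceil t/m}.$$
Since $k\lceil\lambda\rceil\le2\max\{k\lambda,k-1\}$, each term of (3) is necessary up to a factor $8$. In this parameter range, (3) is therefore the worst-case count up to a factor $16$.

### 4.2. Optimality of Theorems 2 and 3

Let $W(r,t)$ be the supremum of $\mathcal R_t$ over all starting points and all systems with $m\ge2$ unit rows and rank at most $r$, when $k=\lfloor\log_2m\rfloor$.

**Theorem 4.** *If $r>t\ge1$, then $W(r,t)=\Omega_t$. If $J=\min\{\lfloor r/2\rfloor-1,\lfloor\log_{576}t\rfloor\}\ge1$, then*
$$\tfrac1{18}(9/4)^J\le t\,W(r,t)\le\min\{2\cdot55^{r+1},\,2\sqrt t\}.$$
*In particular, $\log(tW(r,t))=\Theta(\min\{r,\log t\})$ when this minimum is large.*

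*Proof.* The upper bounds are Theorems 2 and 3. For the lower bounds, it suffices to construct unit rows on which the fully greedy method ($k=m$) makes $\|Ae_t\|_\infty^2/\|e_0\|^2$ as large as claimed.

Indeed, replace each row by a consecutive block of copies, with fixed positive proportions, and let $m\to\infty$. With probability tending to one, each of the first $t$ samples meets every block, and RSK then follows the greedy trajectory. The row with the largest final residual can be given a proportion arbitrarily close to one. Examples 3 and 4 supply the required rows. ∎

**Example 3 (the constant $\Omega_t$).** This is a two-sided version of the extremal example in [9]. Use the numbers in (16), and put $s_i=1-q_i>0$. Then $s_0=1$ and $s_t=1/(2t+1)$, and the second identity in (16) becomes
$$s_{i-1}-c_i^2=s_i(1+s_{i-1}+2c_i)>0.\tag{21}$$
Let $f_0,\dots,f_t$ be orthonormal. Set $v_0=w_0=f_0$, $h_i=(1-c_i^2/s_{i-1})^{1/2}$, and
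$$v_i=-c_iw_{i-1}+h_if_i,\qquad w_i=w_{i-1}+h_i^{-1}(1+c_i/s_{i-1})f_i.$$
Induction using (21) gives
$$\|v_i\|=1,\quad \|w_i\|^2=1/s_i,\quad \langle v_j,w_i\rangle=1\ \ (j\le i),\quad \langle v_j,v_i\rangle=-c_i\ \ (j<i).$$

List the rows as $v_t,\dots,v_0$ and start from $e_0=w_t$. After projecting onto the equations $v_t,\dots,v_{i+1}$ in turn, every row $v_j$ with $j\le i$ has inner product $\rho_i=\prod_{l=i+1}^ta_l$ with the error. For $l>i$, the inner product is $c_l\sum_{i<j<l}\rho_j$. This lies in $[0,\rho_i)$, because $q_l<1$ implies $c_l<1/(2l-1)$. The greedy method therefore selects $v_t,\dots,v_1$ in order, and
$$\|Ae_t\|_\infty^2/\|e_0\|^2=\rho_0^2s_t=\Omega_t.$$

**Example 4 (exponential dependence on the rank).** Let $J\ge1$ and $t\ge576^J$. Put $\gamma_0=1/(4t)$ and $\gamma_j=576^{j-J-1}$ for $1\le j\le J$. Choose vectors $g_0,\dots,g_J$ with
$$\|g_j\|^2=\gamma_j,\qquad\langle g_j,g_{j+1}\rangle=-6\gamma_j\quad(1\le j<J),$$
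and all other inner products zero. Such vectors exist: after normalization, the Gram matrix is tridiagonal with off-diagonal entries $0$ or $-1/4$, so its eigenvalues are at least $1/2$.

Let $f_0,\dots,f_J$ be orthonormal and orthogonal to all $g_j$. Take the pairs of unit rows $g_j\pm\sqrt{1-\gamma_j}\,f_j$, listed by decreasing $j$. The rank is $2J+2$. For an error $e$ put
$$\phi_j=\langle g_j,e\rangle,\qquad\xi_j=\sqrt{1-\gamma_j}\,\langle f_j,e\rangle,\qquad D_j=|\phi_j|+|\xi_j|.$$
Thus $D_j$ is the larger residual in pair $j$. If $\phi_j>0$, a greedy step in pair $j$ decreases $\phi_j$ by $\gamma_jD_j$ and leaves $|\xi_j|=|\phi_j|$. It increases $\phi_{j+1}$ by $6\gamma_jD_j$ if $1\le j<J$, and $\phi_{j-1}$ by $\gamma_jD_j/96$ if $j\ge2$. Nothing else changes.

Call a state *ready at $j$ with level $P>0$* if
$$\phi_j=P,\qquad\xi_j=0,\qquad D_i=0\ \ (i>j),\qquad D_i\le P\ \ (i<j).$$
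From such a state, with $1\le j<J$, pair $j$ is selected. After steps in that pair have decreased $\phi_j$ by a total of $\Delta\in(0,P/3)$,
$$D_j=2(P-\Delta),\qquad D_{j+1}=6\Delta,\qquad D_i\le P+\Delta/96\quad(i<j).$$
Hence pair $j$ is selected again whenever $\Delta<P/4$. Each step adds between $\gamma_jP$ and $2\gamma_jP$ to $\Delta$. After at most $1/(4\gamma_j)$ steps we have $P/4\le\Delta<P/3$, and the state is ready at $j+1$ with level $6\Delta\ge3P/2$.

A state ready at $1$ with level $1$ therefore reaches a residual of at least $(3/2)^{J-1}$ after $N\le576^J$ steps. The number $N$ does not depend on pair $0$.

Choose $e_0$ with $\phi_1=1$,
$$\phi_0=\xi_0=\tfrac12(1-2\gamma_0)^{-(t-N)}\le1,$$
and all other $\phi_j,\xi_j$ zero. Each step in pair $0$ multiplies $D_0$ by $1-2\gamma_0$. After exactly $t-N$ steps, the state is thus ready at $1$ with level $1$. Finally, $\|e_0\|^2\le4t+2\cdot576^J+2\le8t$, so
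$$\|Ae_t\|_\infty^2/\|e_0\|^2\ge(9/4)^J/(18t).$$

### 4.3. The Role of the Row Norms

**Example 5.** For $k=1$, the bound $3/(t+1)$ of [6] does not involve $\omega$. We show that no $O(1/t)$ bound uniform in $\omega$ and the rank holds for any fixed $k\ge2$.

Let $t\ge2$, $N=\lceil(2t)^{1/k}\rceil\le t$, $\pi=1/(kN)$, and $\gamma=1/(2t)$. Let $u,v,w,f_1,f_2,\dots$ be orthonormal. Take a proportion $\pi$ of the rows equal to $u/\sqrt t$, and a proportion $\pi$ equal to $(u+v)/\sqrt2$. The remaining rows are $\sqrt\gamma\,w+\sqrt{1-\gamma}\,f_i$ with distinct $i$. Let $e_0$ be the projection onto $H$ of
$$u-v+\sqrt2\,(1-\gamma)^{N-t+1/2}\,w.$$
Then $\|e_0\|^2\le10$.

As $m\to\infty$, the row types in the first $t$ samples become independent draws, and the probability that some $f_i$ is sampled twice tends to zero. In this limit, with probability at least $1-t(2\pi)^k\ge1/2$, each of the first $t-N$ samples contains a row of the third type. At step $l<t-N$, such a row has residual $t^{-1/2}(1-\gamma)^{l+N-t+1/2}>t^{-1/2}$ and is selected. From step $t-N$ on, unused rows of this type have residual below $t^{-1/2}$.

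The last $N$ samples contain a row of the first type and none of the second with probability
$$(1-\pi)^{1/\pi}-(1-2\pi)^{1/\pi}\ge\tfrac14-e^{-2}>0.11 .$$
When both events occur, the $u$-component is removed, and all rows of the second type have squared residual $1/2$ at time $t$. For large $m$ it follows that
$$\mathcal R_t\ge\frac1{400\,k\,\lceil(2t)^{1/k}\rceil}.$$

## 5. Conclusion

For every consistent system, RSK attains the factor $1-\lambda/m$ in all moments of the squared error up to the optimal order $p_*$. Its last iterate also satisfies residual bounds that are independent of the condition number. For equal row norms and the sample size recommended in [2], these bounds give the exact worst case in high rank and the correct exponential order of the rank dependence.

Two questions remain open here. We do not know whether, for fixed $k\ge2$ and equal row norms, an $O(1/t)$ bound holds with a constant depending only on $k$. We also do not know whether the exponent $\alpha$ is optimal for $\omega>1$.
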